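# A LEHMANN THEOREM FOR THE POLYNOMIAL EIGENVALUE PROBLEM UNDER A RESOLVENT BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Hermitian matrix, harmonic Ritz values delimit Lehmann's intervals, the best eigenvalue inclusions that a search space can provide. We prove a counterpart for general $n\times n$ matrix polynomials of degree $l$. Symmetry is replaced by a lower bound $\gamma$ for the smallest singular value on a circle around the target. Given the action of the polynomial on a $k$-dimensional search space, the least possible number of eigenvalues inside the circle equals the number of nonpositive eigenvalues of an explicit Hermitian matrix of order $kl$. We also characterize all systems of $m$ eigenvalues and eigenvectors inside the circle that agree with this information, up to arbitrarily small changes in $\gamma$ and in the vectors. This gives a sharp inclusion region when the circle encloses one eigenvalue. Once the search space detects all $m$ eigenvalues, it also gives an extraction whose worst-case error is at most twice that of any deterministic or randomized procedure using the same data. These optimality statements assume $n\ge 2k(l+1)+3m$ and no further knowledge of the coefficients. Among standard eigenvalue problems, the count is optimal up to an explicit factor in $\gamma$, provided that $\gamma$ is less than $\sqrt2$ times the radius.

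**AMS subject classifications.** 65F15, 15A22, 15A29, 47A57.

**Key words.** Polynomial eigenvalue problem, harmonic Rayleigh–Ritz, Lehmann intervals, interior eigenvalues, subspace extraction, pseudospectrum, Pick matrix.

## 1. Introduction: Lehmann's bounds for the Hermitian eigenvalue problem

Let $A$ be a Hermitian $n\times n$ matrix, and let $U$ be an $n\times k$ matrix whose orthonormal columns span a search space $\mathcal U$. A subspace method knows $U$ and $AU$. For $a<b$, the number of eigenvalues of $A$ in $(a,b)$ is at least the number of negative eigenvalues of

$$U^*(A-aI)(A-bI)U. \tag{1.1}$$

Lehmann [1] showed that the resulting inclusions cannot be improved from these data. The values $b$ that make (1.1) singular are the harmonic Ritz values for the target $a$; see [2, 3]. In the Hermitian case, harmonic Rayleigh–Ritz is therefore optimal in a precise sense.

Hochstenbach and Sleijpen [4] carried the harmonic and refined approaches over to

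$$p(\lambda)x=(\lambda^lA_l+\dots+\lambda A_1+A_0)\,x=0,\qquad l\ge1,$$

with arbitrary complex $n\times n$ coefficients. They obtain a residual bound for one harmonic variant, and exact recovery of eigenpairs for another. Behind their comparison of methods lies Lehmann's question: what does the search space determine about the eigenpairs near the target, and which extraction makes full use of it?

Some prior knowledge is needed. If $A$ is an unreduced Hessenberg matrix and $U$ consists of the first $k<n$ unit vectors, then the last column of $A$ is not seen, and it can be chosen to produce any spectrum (see also [5]). We assume only that a circle around the target avoids the $\gamma$-pseudospectrum $\{z:\sigma_{\min}(p(z))\le\gamma\}$.

Earlier work gives one-sided conclusions. The pseudospectra of the rectangular polynomial $p(z)U$ lie inside those of $p$ (cf. [6]), but they give no multiplicities and may miss eigenvalues that the data imply (Example 8.2). Shao [7] proved that a random test space gives, with high probability, an error linear in $\angle(\mathcal U,x)$ for a simple eigenpair. Jia and Liu [8] proved convergence of Rayleigh–Ritz for groups of eigenpairs, under conditions on the projected problem. These results concern particular methods. We know of no earlier description of everything that the data and a resolvent bound imply.

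Our tools come from operator and systems theory. Section 4 is in the spirit of interpolation with a prescribed number of poles [9, 10]. Lemma 5.2 is a rational form of Leech's theorem [11], of a kind known from [12, 13]; we prove it with a storage function as in [14]. The contribution of this paper is the resulting exact description of the spectra that are compatible with a search space, together with its consequences for counting and extraction.

Section 2 gives a min–max principle for the eigenvalues in a disc, and Section 3 reduces it to a harmonic Rayleigh–Ritz problem. Section 4 derives an extraction. Section 5 contains the two main results: the characterization of compatible spectra (Theorem 5.1) and the optimal count (Theorem 5.3). Section 6 treats optimal extraction and inclusion, and Section 7 the standard eigenvalue problem. Examples and conclusions follow in Sections 8 and 9.

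## 2. A min–max principle for the polynomial eigenvalue problem

Suppose that we seek the eigenvalues within distance $\rho$ of a target $\tau$. After the substitution $z\mapsto\tau+\rho z$, the region of interest is the open unit disc $\mathbb D$, with boundary $\mathbb T$. The data are $U$ and

$$F(z):=p(z)U=\sum_{j=0}^l z^jF_j .$$

An $n\times n$ polynomial $\tilde p$ of degree at most $l$ is *compatible* if $\tilde p(z)U=F(z)$ for all $z$. We write

$$\operatorname{sep}(p):=\min_{z\in\mathbb T}\sigma_{\min}(p(z)),\qquad \Gamma:=\max_{z\in\mathbb T}\|p(z)\|,$$

and define $\operatorname{sep}(F)\ge\operatorname{sep}(p)$ in the same way. Eigenvalues are counted with algebraic multiplicity.

Eigenvectors for different eigenvalues of $p$ may be linearly dependent. We therefore represent a pair $(\theta,u)$, $\theta\in\mathbb D$, by the sequence $(\theta^tu)_{t\ge0}$ in $\ell^2(\mathbb C^n)$. Let $S$ be the left shift, $(Sf)_t=f_{t+1}$. For a matrix function $H(z)=\sum z^jH_j$ analytic on $\overline{\mathbb D}$, put $H(S)=\sum H_jS^j$, where matrices act on each entry of a sequence. This calculus respects products, and

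$$H(S)(\theta^tu)_t=(\theta^tH(\theta)u)_t. \tag{2.1}$$

If $f$ is identified with $\sum f_tz^t$, then $H(S)^*$ is multiplication by $H(\bar z)^*$. Hence $\|H(S)\|\le\max_{\mathbb T}\|H\|$, and $H(S)H(S)^*=I$ if $H$ is unitary on $\mathbb T$.

A *cluster* is a finite-dimensional $S$-invariant subspace $\mathcal N$ of $\ell^2$. Its *eigenvalues* are those of $S|_{\mathcal N}$, and $(\theta,u)$ is an *eigenpair* of $\mathcal N$ if $0\ne(\theta^tu)_t\in\mathcal N$. A cluster has the form $\{(XJ^ta)_t:a\in\mathbb C^m\}$, so it is a basis-free version of a minimal pair $(X,J)$ as used in [8]. Subspaces of equal finite dimension are compared in the metric

$$\operatorname{gap}(\mathcal N,\mathcal N')=\|\Pi_{\mathcal N}-\Pi_{\mathcal N'}\|=\max_{f\in\mathcal N,\ \|f\|=1}\operatorname{dist}(f,\mathcal N'),$$

where $\Pi$ denotes an orthogonal projection.

The next lemma is standard. An *elementary factor* with zero $\lambda\in\mathbb D$ is

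$$b(z)=I-xx^*+\frac{z-\lambda}{1-\bar\lambda z}\,xx^*,\qquad\|x\|=1 .$$

**Lemma 2.1.**

*(a) Let $B$ be a product of $m$ elementary factors. Then $\mathcal N=\ker B(S)$ is a cluster of dimension $m$ whose eigenvalues are the zeros of the factors, and $\|B(S)f\|=\operatorname{dist}(f,\mathcal N)$.*

*(b) Every cluster arises in this way.*

*(c) If $\operatorname{sep}(p)>0$, then $p=p_oB$, where $p_o$ is analytic and invertible on $\overline{\mathbb D}$, and $B$ is such a product whose zeros are the eigenvalues of $p$ in $\mathbb D$.*

*Proof.* (a) The distance formula follows from $B(S)B(S)^*=I$. The operator $b(S)$ is onto, commutes with $S$, and has kernel spanned by $(\lambda^tx)_t$. If $B=B'b$, it maps $\ker B(S)$ onto $\ker B'(S)$. Now use induction.

(b) Take an eigenpair $(\lambda,x)$ of $\mathcal N$ and the corresponding $b$. Then $b(S)\mathcal N$ is a cluster of dimension one less, so by induction it equals some $\ker B'(S)$. Hence $\mathcal N=\ker (B'b)(S)$.

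(c) If $p(\lambda)x=0$, then $pb^{-1}$ is analytic on $\overline{\mathbb D}$, and its determinant has one zero fewer. Repeat this step. □

Thus, if $\operatorname{sep}(p)>0$, the cluster $\mathcal N(p):=\ker p(S)$ carries exactly the eigenvalues and eigenvectors of $p$ in $\mathbb D$. Define the *disc residuals* $s_1\le s_2\le\cdots$ of the search space by

$$s_j:=\inf_{\substack{\mathcal V\subset\ell^2(\mathbb C^k)\\ \dim\mathcal V=j}}\ \max_{0\ne f\in\mathcal V}\frac{\|F(S)f\|}{\|f\|}.$$

They depend only on the data, and they cannot increase when $\mathcal U$ is expanded. By (2.1), $s_1$ is at most the residual norm of the refined Ritz vector for any target in $\mathbb D$.

**Proposition 2.2.** *Let $\operatorname{sep}(p)>0$, and let $p$ have $m$ eigenvalues in $\mathbb D$. Then*

$$\operatorname{sep}(p)\operatorname{dist}(f,\mathcal N(p))\le\|p(S)f\|\le\Gamma\operatorname{dist}(f,\mathcal N(p)) \tag{2.2}$$

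*for all $f\in\ell^2(\mathbb C^n)$, and $s_{m+1}\ge\operatorname{sep}(p)$. If $m\ge1$, then $s_m\le\Gamma\varepsilon$, where*

$$\varepsilon:=\max_{f\in\mathcal N(p),\ \|f\|=1}\|(I-UU^*)f\|.$$

*Proof.* We have $p(S)=p_o(S)B(S)$, and $p_o$ has the same singular values as $p$ on $\mathbb T$. This gives (2.2). Every space of dimension $m+1$ contains an $f\neq0$ with $Uf\perp\mathcal N(p)$, so $s_{m+1}\ge\operatorname{sep}(p)$.

The last claim is trivial if $\varepsilon=1$. Otherwise $U^*\mathcal N(p)$ has dimension $m$. For $f\in\mathcal N(p)$ and $g=UU^*f$ we have $\operatorname{dist}(g,\mathcal N(p))\le\|g\|\sin\angle(g,f)\le\varepsilon\|g\|$, and (2.2) applies. □

For $m=1$ we have $\varepsilon=\sin\angle(\mathcal U,x)$. In general, at most $m$ disc residuals lie below $\operatorname{sep}(p)$, and exactly $m$ do as soon as $\varepsilon<\operatorname{sep}(p)/\Gamma$.

## 3. Harmonic Rayleigh–Ritz with a mirrored target

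Let $0<\gamma<\operatorname{sep}(F)$, and write $F^\#(z)=z^lF(1/\bar z)^*$. Consider the $k\times k$ problem

$$\big(F^\#(\theta)F(\theta)-\gamma^2\theta^lI\big)\,c=0,\qquad\theta\in\mathbb D,\quad u=Uc. \tag{3.1}$$

For $\gamma=0$ and $\theta\neq0$, this would read

$$p(\theta)u\perp p(1/\bar\theta)\,\mathcal U .$$

This is the harmonic condition of [4], with the mirror image of $\theta$ in the circle as target. We call the solutions of (3.1) *mirror pairs*. For self-adjoint operators, reflection in the real axis similarly gives the second order relative spectrum [15].

The matrix Fejér–Riesz theorem [16] states that a trigonometric matrix polynomial of degree at most $l$ that is positive definite on $\mathbb T$ equals $H^*H$ there, where $H$ is a polynomial of degree at most $l$ that is invertible on $\overline{\mathbb D}$. Apply it to $F(\bar z)^*F(\bar z)-\gamma^2I$, and put $G(z)=z^lH(1/z)$. Then

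$$F(z)^*F(z)-\gamma^2I=G(z)^*G(z),\qquad z\in\mathbb T. \tag{3.2}$$

The leading coefficient $G_l$ is invertible, all $kl$ eigenvalues of $G$ lie in $\mathbb D$, and $G^\#$ is invertible on $\overline{\mathbb D}$. The matrix in (3.1) equals $G^\#(\theta)G(\theta)$, so the mirror pairs are the eigenpairs of $G$.

Let $T_F$ be the block lower triangular Toeplitz matrix with first block column $(F_l,F_{l-1},\dots,F_1)$, and define $T_G$ likewise. The counterpart of (1.1) is the Hermitian matrix of order $kl$

$$P=P(\gamma):=T_G^*T_G-T_F^*T_F .$$

Let $\nu(\gamma)$ be the number of its nonpositive eigenvalues, and let $h(f)=(f_0,\dots,f_{l-1})$.

**Proposition 3.1.** *Let $0<\gamma<\operatorname{sep}(F)$.*

*(a) For all $f\in\ell^2(\mathbb C^k)$,*

$$Q(f):=\|F(S)f\|^2-\gamma^2\|f\|^2=\|G(S)f\|^2+h(f)^*P\,h(f). \tag{3.3}$$

*(b) The number of $j$ with $s_j\le\gamma$ is $\nu(\gamma)$. The number with $s_j<\gamma$ is the number of negative eigenvalues of $P$.*

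*(c) Suppose that the $kl$ mirror pairs $(\theta_i,u_i)$ have distinct values $\theta_i$, and let $r_i=p(\theta_i)u_i$. Then $P$ is congruent to the Pick matrix*

$$\left[\frac{r_i^*r_j-\gamma^2u_i^*u_j}{1-\bar\theta_i\theta_j}\right]_{i,j=1}^{kl}. \tag{3.4}$$

*Proof.* (a) The coefficients of the positive powers of $z$ in $F(z)\sum f_tz^{-t}$ form $T_Fh(f)$, and the remaining coefficients form $F(S)f$. The same holds for $G$. Now use (3.2) and Parseval's identity.

(b) The operator $G(S)$ is onto by Lemma 2.1. The recurrence $G(S)f=0$ has exactly one solution for each value of $h(f)$, and this solution decays geometrically. So $f\mapsto(G(S)f,h(f))$ is a bounded bijection, under which $Q$ becomes $I\oplus P$.

Now $s_j<\gamma$ holds exactly when $Q$ is negative definite on some space of dimension $j$. This proves the second statement. Also, $Q\le0$ on a space of dimension $\nu(\gamma)$, and $Q$ is uniformly positive on a space of codimension $\nu(\gamma)$. This proves the first.

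(c) The sequences $(\theta_i^tc_i)_t$ form a basis of $\ker G(S)$, and (3.4) is the matrix of $Q$ in this basis. □

We note that $s_j\le\operatorname{sep}(F)$ for every $j$. To see this, choose $z\in\mathbb T$ and a unit vector $c$ with $\|F(z)c\|=\operatorname{sep}(F)$, and take the span of $j$ long, widely separated pieces of $(z^tc)_t$. The disc residuals can thus be found by bisection on the inertia of $P(\gamma)$.

## 4. Subspace extraction

In this section, $0<\gamma<\operatorname{sep}(F)$ differs from all $s_j$, and $\nu=\nu(\gamma)$. Then $P$ is nonsingular, and

$$P=P_+^*P_+-P_-^*P_-,$$

where $P_+$ has $kl-\nu$ rows, $P_-$ has $\nu$ rows, and these rows together are independent. For $\xi=(\xi_0,\dots,\xi_l)\in\mathbb C^{k(l+1)}$, put $E_0\xi=(\xi_0,\dots,\xi_{l-1})$, $E_1\xi=(\xi_1,\dots,\xi_l)$, and

$$K\xi=\Big(\sum_jF_j\xi_j,\ P_+E_1\xi,\ P_-E_0\xi\Big),\qquad K'\xi=\big(\gamma\xi_0,\ P_+E_0\xi,\ P_-E_1\xi\big).$$

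Let $f$ begin with $\xi$. Subtracting (3.3) for $Sf$ from (3.3) for $f$ gives

$$\|K\xi\|^2-\|K'\xi\|^2=\Big\|\sum_jG_j\xi_j\Big\|^2\ge0. \tag{4.1}$$

If $K\xi=0$, then $K'\xi=0$, and hence $E_0\xi=E_1\xi=0$. So $K$ is injective, and

$$C:=K'(K^*K)^{-1}K^*$$

is a contraction with $CK=K'$. Since $C$ vanishes on $\operatorname{range}(K)^\perp$,

$$\|Cw\|=\|w\|\quad\Longrightarrow\quad w=K\xi\ \text{ and }\ Cw=K'\xi\ \text{ for some }\xi. \tag{4.2}$$

Partition $C$ into $3\times3$ blocks according to $K'$ and $K$. The extraction solves the eigenvalue problem of order $kl$

$$L(\theta)\begin{bmatrix}a\\ b\end{bmatrix}:=\begin{bmatrix}I-\theta C_{22}&-C_{23}\\-\theta C_{32}&\theta I-C_{33}\end{bmatrix}\begin{bmatrix}a\\ b\end{bmatrix}=0,\qquad\theta\in\mathbb D,$$

and returns $\theta$ and $u=U(\theta C_{12}a+C_{13}b)$. To include Jordan chains, we define

$$\mathcal M:=\{\gamma^{-1}(C_{12}Sa+C_{13}b):(a,b)\in\ker L(S)\}\subset\ell^2(\mathbb C^k).$$

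All blocks used here can be computed from the Gram matrix of $[A_0U,\dots,A_lU]$.

**Theorem 4.1.** *The pencil $L$ has no eigenvalues on $\mathbb T$ and exactly $\nu$ in $\mathbb D$. The space $\mathcal M$ is a cluster of dimension $\nu$ with these eigenvalues, and*

$$\gamma\operatorname{dist}(f,\mathcal M)\le\|F(S)f\|\qquad\text{for all }f\in\ell^2(\mathbb C^k). \tag{4.3}$$

*Proof.* Let $L(\theta)(a,b)=0$ with $|\theta|=1$. Then $C(0,\theta a,b)=(\gamma c,a,\theta b)$ for some $c$. Since $C$ is a contraction, $c=0$ and (4.2) applies. The resulting $\xi$ satisfies $\xi_0=0$ and $P_\pm(E_1-\theta E_0)\xi=0$. Hence $\xi_{j+1}=\theta\xi_j$, so $\xi=0$ and $a=b=0$.

If $C$ is replaced by the strict contraction $\alpha C$, $0\le\alpha<1$, the pencil is also nonsingular on $\mathbb T$. For $\alpha=0$ its determinant is $z^\nu$. By continuity, $L$ has $\nu$ eigenvalues in $\mathbb D$. By Lemma 2.1, $\ker L(S)$ is a cluster of dimension $\nu$ with these eigenvalues.

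Next, consider square summable solutions of

$$C(r_t,a_{t+1},b_t)=(\gamma f_t,a_t,b_{t+1}),\qquad t\ge0. \tag{4.4}$$

Summing squared norms over $t$ gives

$$\gamma^2\|f\|^2+\|a_0\|^2\le\|r\|^2+\|b_0\|^2. \tag{4.5}$$

The solutions with $r=0$ correspond to $(a,b)\in\ker L(S)$, and their components $f$ form $\mathcal M$.

We claim that a solution with $r=0$ and $b_0=0$ vanishes. By (4.5), $f=0$ and $a_0=0$, so the norm is preserved in (4.4) for every $t$. Let $\xi^{(t)}$ be the vectors given by (4.2). Then $\xi^{(t)}_0=0$. Comparing the two expressions for $a_{t+1}$ and for $b_{t+1}$ shows that $E_1\xi^{(t)}=E_0\xi^{(t+1)}$. Therefore $\xi^{(t)}_j=\xi_0^{(t+j)}=0$, which proves the claim. By a dimension count, every $b_0\in\mathbb C^\nu$ occurs in a solution with $r=0$.

Since $CK=K'$, an arbitrary $f$ solves (4.4) with

$$r=F(S)f,\qquad a_t=P_+h(S^tf),\qquad b_t=P_-h(S^tf).$$

Subtract the solution with $r=0$ and the same $b_0$. Then (4.5) gives (4.3).

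Finally, (4.3) implies $s_{\dim\mathcal M+1}\ge\gamma$, so $\dim\mathcal M\ge\nu$. The map from $\ker L(S)$ onto $\mathcal M$ is therefore bijective, and it commutes with $S$. □

This extraction has both of the properties that are established in [4] for separate harmonic variants.

**Corollary 4.2.**

*(a) Every eigenpair $(\lambda,x)$ of $p$ with $\lambda\in\mathbb D$ and $x\in\mathcal U$ is an eigenpair of $U\mathcal M$.*

*(b) Every eigenpair $(\theta,u)$ of $U\mathcal M$ satisfies $\|p(\theta)u\|\le(1+\Gamma/\gamma)\,s_\nu\|u\|$.*

*(c) If $\operatorname{sep}(p)>0$ and $p$ has exactly $m=\nu\ge1$ eigenvalues in $\mathbb D$, then*

$$\operatorname{gap}(U\mathcal M,\mathcal N(p))\le s_m\Big(\frac1\gamma+\frac1{\operatorname{sep}(p)}\Big)\le\Gamma\varepsilon\Big(\frac1\gamma+\frac1{\operatorname{sep}(p)}\Big).$$

*Proof.* Part (a) follows from (2.1) and (4.3). For $s>s_\nu$, choose $\mathcal V$ of dimension $\nu$ on which $\|F(S)f\|\le s\|f\|$. By (4.3), $\operatorname{gap}(\mathcal V,\mathcal M)\le s/\gamma$. Splitting $g\in\mathcal M$ along $\mathcal V$ and $\mathcal V^\perp$ gives $\|F(S)g\|\le(s+\Gamma s/\gamma)\|g\|$. In case (c), (2.2) also gives $\operatorname{gap}(U\mathcal V,\mathcal N(p))\le s/\operatorname{sep}(p)$. Let $s\to s_\nu$, and use Proposition 2.2 for the last inequality. □

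## 5. The spectra compatible with a search space

By (2.2), a sequence with a small residual lies close to $\mathcal N(p)$. We now show that the data impose no other restriction.

**Theorem 5.1.** *Let $\mathcal N\subset\ell^2(\mathbb C^n)$ be a cluster of dimension $m$, let $\gamma>0$, and let $n\ge2k(l+1)+3m$. The following are equivalent.*

*(i) $\gamma\operatorname{dist}(Uf,\mathcal N)\le\|F(S)f\|$ for all $f\in\ell^2(\mathbb C^k)$.*

*(ii) There are compatible polynomials $p_\alpha$, whose eigenvalues in $\mathbb D$ are exactly those of $\mathcal N$, such that*

$$\liminf_{\alpha\to\infty}\operatorname{sep}(p_\alpha)\ge\gamma,\qquad\operatorname{gap}(\mathcal N(p_\alpha),\mathcal N)\to0 .$$

Let $\mathcal X\subset\mathbb C^n$ be spanned by $\mathcal U$ and the entries of the sequences in $\mathcal N$. By invariance, each such entry is the first entry of a member of $\mathcal N$, so $\dim\mathcal X\le k+m$. Let $\mathcal Y$ be spanned by the columns of the $F_j$, so that $\dim\mathcal Y\le k(l+1)$. We regard $U$ and $F(z)$ as maps into $\mathcal X$ and $\mathcal Y$. By Lemma 2.1(b), applied in $\ell^2(\mathcal X)$, we can write $\mathcal N=\ker B(S)$ with $B(z):\mathcal X\to\mathcal X$.

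**Lemma 5.2** (cf. [11, 12, 13]). *If (i) holds, there is a function*

$$W(z)=W_0+zW_1(I-zZ)^{-1}W_2:\ \mathcal Y\to\mathcal X$$

*with $WF=\gamma BU$ and $\|W\|\le1$ on $\overline{\mathbb D}$, where $Z$ has order at most $kl+m$ and spectral radius less than one.*

*Proof.* By (i) and Lemma 2.1(a), the form

$$q(f)=\|F(S)f\|^2-\gamma^2\|B(S)Uf\|^2$$

is nonnegative. It satisfies $q(f)=q_0(f)+q(Sf)$, where

$$q_0(f)=\|(F(S)f)_0\|^2-\gamma^2\|(B(S)Uf)_0\|^2.$$

The space $\mathcal Z=\{g:h(g)=0,\ Ug\perp\mathcal N\}$ has codimension at most $kl+m$. Let $g\in\mathcal Z$ and $g'=S^*g=(0,g_0,g_1,\dots)$. Clearly $h(g')=0$ and $(F(S)g')_0=0$. Moreover, $Ug=B(S)^*w$ for some $w$, so $Ug'=B(S)^*S^*w$. Hence $Ug'\perp\mathcal N$, and $B(S)Ug'=S^*w$ has first entry zero. We conclude that $g'\in\mathcal Z$ and

$$q(f+g')=q_0(f)+q(Sf+g). \tag{5.1}$$

The infimum of $q(f+g)$ over $g\in\mathcal Z$ is a nonnegative Hermitian form on the quotient by $\mathcal Z$. It thus equals $\|\Phi f\|^2$ for a linear map $\Phi$ into $\mathbb C^{kl+m}$. By (5.1), $\|\Phi f\|^2\le q_0(f)+\|\Phi Sf\|^2$. So there is a contraction $\Sigma$ with

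$$\Sigma\begin{bmatrix}(F(S)f)_0\\ \Phi Sf\end{bmatrix}=\begin{bmatrix}\gamma(B(S)Uf)_0\\ \Phi f\end{bmatrix}\quad\text{for all }f,\qquad\Sigma=:\begin{bmatrix}W_0&W_1\\W_2&Z\end{bmatrix}.$$

Take $f=(z^tc)_t$ with $z\in\mathbb D$, and eliminate $\Phi f$. This gives $W(z)F(z)c=\gamma B(z)Uc$. For any $r$ and $a=(I-zZ)^{-1}W_2r$, we have $\Sigma(r,za)=(W(z)r,a)$. Hence $\|W(z)r\|\le\|r\|$.

Finally, suppose that $Za=\mu a$ with $|\mu|=1$. As $\Sigma$ is a contraction, $\Sigma(0,a)=(0,\mu a)$ and $\Sigma^*(0,a)=(0,\bar\mu a)$. The direction $a$ can then be deleted without changing $W$. After all such deletions, $Z$ has spectral radius less than one. □

*Proof of Theorem 5.1.* Statement (ii) implies (i) by taking the limit in (2.2).

Assume (i). The function $R=[\gamma B,\ W]$ can be written as

$$R(z)=R_0+zR_1(I-zN)^{-1}R_2,$$

where $N$ has order $d\le kl+2m$ and spectral radius less than one. Indeed, each elementary factor has such a representation of order one, and orders add under multiplication and juxtaposition.

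Define a square polynomial $\hat p(z):\mathcal X\oplus\mathcal Y\oplus\mathbb C^d\to\mathcal Y\oplus\mathcal X\oplus\mathbb C^d$ by

$$\hat p(z)\begin{bmatrix}x\\v\\w\end{bmatrix}=\begin{bmatrix}F(z)U^*x-v\\R_0\omega+zR_1w\\(I-zN)w-R_2\omega\end{bmatrix},\qquad\omega:=\begin{bmatrix}x-UU^*x\\v\end{bmatrix}.$$

It has degree at most $l$, and it maps $(Uc,0,0)$ to $(F(z)c,0,0)$.

For $z\in\overline{\mathbb D}$, the equation $\hat p(z)(x,v,w)=(r,0,0)$ is equivalent to

$$v=F(z)U^*x-r,\qquad w=(I-zN)^{-1}R_2\omega,\qquad R(z)\omega=0.$$

Because $WF=\gamma BU$, the last condition becomes

$$\gamma B(z)x=W(z)r.$$

It follows that $\hat p$ is invertible on $\mathbb T$. The leading block of its inverse is $\gamma^{-1}B^{-1}W$, which has norm at most $1/\gamma$ there. The same elimination, with $S$ in place of $z$ and $r=0$, shows that $(x,v,w)\mapsto x$ maps $\mathcal N(\hat p)$ bijectively onto $\mathcal N$. This map commutes with $S$, so the two clusters have the same eigenvalues.

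The order of $\hat p$ is at most $2k(l+1)+3m\le n$. Put

$$p_\alpha=\big(\operatorname{diag}(I,\alpha I,\alpha I)\ \hat p\ \operatorname{diag}(I,\alpha I,\alpha I)\big)\oplus\alpha I,$$

where the last summand brings the order up to $n$. Identify the domain and the codomain with $\mathbb C^n$ by isometries that fix the first summands $\mathcal X$ and $\mathcal Y$, respectively. Then $p_\alpha$ is compatible.

The leading block of $p_\alpha^{-1}$ does not depend on $\alpha$, and the other blocks are $\mathcal O(1/\alpha)$, uniformly on $\mathbb T$. Hence $\liminf\operatorname{sep}(p_\alpha)\ge\gamma$. Finally, $\mathcal N(p_\alpha)$ consists of the sequences $(x,v/\alpha,w/\alpha,0)$ with $(x,v,w)\in\mathcal N(\hat p)$, so it converges to $\mathcal N$. □

Combining Theorems 4.1 and 5.1 gives the counterpart of Lehmann's theorem.

**Theorem 5.3.** *Let $0<\gamma<\operatorname{sep}(F)$, and let $\nu$ be the number of nonpositive eigenvalues of $P(\gamma)$.*

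*(a) Every compatible $\tilde p$ with $\operatorname{sep}(\tilde p)>\gamma$ has at least $\nu$ eigenvalues in $\mathbb D$.*

*(b) If $n\ge2k(l+1)+3\nu$, then some compatible $\tilde p$ with $\operatorname{sep}(\tilde p)>\gamma$ has exactly $\nu$.*

*Consequently, if $n\ge k(5l+2)$ and $s_{m+1}>0$, then*

$$s_{m+1}=\sup\{\operatorname{sep}(\tilde p):\ \tilde p\text{ is compatible and has at most }m\text{ eigenvalues in }\mathbb D\}. \tag{5.2}$$

*Proof.* (a) If $\tilde p$ has $m$ eigenvalues in $\mathbb D$, then $s_{m+1}>\gamma$ by Proposition 2.2. Thus $\nu\le m$ by Proposition 3.1(b).

(b) Choose $\gamma'\in(\gamma,s_{\nu+1})$, and let $\mathcal M$ be extracted at level $\gamma'$. By Theorem 4.1, $U\mathcal M$ has dimension $\nu$ and satisfies condition (i) of Theorem 5.1 with $\gamma'$. Take $\tilde p=p_\alpha$ for large $\alpha$.

In (5.2), the inequality $\ge$ is Proposition 2.2. For the converse, apply (b) to any $\gamma\in(0,s_{m+1})$, and use $\nu(\gamma)\le\min(m,kl)$. □

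## 6. Optimal extraction and inclusion

Let $\mathcal C(\gamma,m)$ be the set of compatible polynomials $\tilde p$ that have $\operatorname{sep}(\tilde p)>\gamma$ and exactly $m$ eigenvalues in $\mathbb D$.

An *extraction procedure* is any rule whose output, or its probability distribution, depends only on $U$, the $A_jU$, $\gamma$, and $m$. The standard, harmonic, and refined approaches of [4] and the randomized approach of [7] are of this type, once a selection rule is fixed. We measure errors by a distance $d$, which may be the gap between clusters, the optimal matching distance between their eigenvalues, or, for $m=1$, the angle between their eigenvectors.

**Theorem 6.1.** *Let $m\ge1$, $n\ge2k(l+1)+3m$, and $s_m<\gamma'<s_{m+1}$. Let $\mathcal M$ be extracted at level $\gamma'$. For every $\gamma\in(0,\gamma')$ and every extraction procedure, with output $\mathcal E$,*

$$\sup_{\tilde p\in\mathcal C(\gamma,m)}d(U\mathcal M,\mathcal N(\tilde p))\ \le\ 2\sup_{\tilde p\in\mathcal C(\gamma,m)}\mathbb E\,d(\mathcal E,\mathcal N(\tilde p)).$$

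*Proof.* By Theorems 4.1 and 5.1, there are $p_\alpha\in\mathcal C(\gamma,m)$ with $d(\mathcal N(p_\alpha),U\mathcal M)\to0$. We conclude by the usual argument for interpolatory algorithms [17]. The procedure cannot distinguish $p_\alpha$ from $\tilde p$, and

$$d(\mathcal N(p_\alpha),\mathcal N(\tilde p))\le\mathbb E\,d(\mathcal E,\mathcal N(p_\alpha))+\mathbb E\,d(\mathcal E,\mathcal N(\tilde p)).$$

Let $\alpha\to\infty$. □

This comparison holds separately for each set of data, and it allows multiple and defective eigenvalues. The extraction does not need to know $\gamma$, since $\gamma'$ can be placed just below the computable number $s_{m+1}$. By Proposition 2.2, the hypothesis $s_m<s_{m+1}$ holds once $\varepsilon<\operatorname{sep}(p)/\Gamma$.

When the disc contains one eigenvalue, its possible positions can be written down. Let $s_1<\gamma<s_2$, let $V(\lambda)=[I,\lambda I,\dots,\lambda^{l-1}I]^T$, and define the Hermitian $k\times k$ matrix

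$$\Psi(\lambda)=G^\#(\lambda)^*G^\#(\lambda)+\gamma^2|\lambda|^{2l}I+\gamma^2(1-|\lambda|^2)\,V(\lambda)^*T_GP^{-1}T_G^*V(\lambda).$$

Let $\Omega$ be the set of $\lambda\in\mathbb D$ for which $\Psi(\lambda)$ is not positive definite.

**Theorem 6.2.** *Let $s_1<\gamma<s_2$.*

*(a) If a compatible $\tilde p$ has $\operatorname{sep}(\tilde p)\ge\gamma$ and exactly one eigenvalue in $\mathbb D$, then this eigenvalue lies in $\Omega$.*

*(b) If $n\ge2k(l+1)+3$ and $0<\gamma_0<\gamma$, then every $\lambda\in\Omega$ is the eigenvalue in $\mathbb D$ of some member of $\mathcal C(\gamma_0,1)$.*

*Proof.* By (2.2) and Theorem 5.1, it suffices to show that $\lambda\in\Omega$ exactly when condition (i) holds for $\mathcal N=\operatorname{span}\{(\lambda^tx)_t\}$ with some unit vector $x$. This condition reads

$$Q(f)+\gamma^2(1-|\lambda|^2)\Big|x^*U\sum_t\bar\lambda^tf_t\Big|^2\ge0\qquad\text{for all }f. \tag{6.1}$$

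Since $Q$ takes negative values, (6.1) forces $U^*x\neq0$. Replacing $x$ by its normalized projection onto $\mathcal U$ preserves (6.1). So we may take $x=Uc$ with $\|c\|=1$.

Change variables to the concatenated sequence $g=(T_Gh(f),G(S)f)$. By (3.3), $Q(f)=g^*Jg$, where

$$J=(T_G^{-*}PT_G^{-1})\oplus I$$

is invertible and has exactly one negative eigenvalue. Also, $\sum\bar\lambda^tg_t=G^\#(\lambda)^*\sum\bar\lambda^tf_t$. Hence (6.1) says that $J+\gamma^2ee^*\ge0$, where

$$e_t=\sqrt{1-|\lambda|^2}\,\lambda^t\eta,\qquad\eta=G^\#(\lambda)^{-1}c .$$

Count the negative eigenvalues of

$$\begin{bmatrix}J&\gamma e\\\gamma e^*&-1\end{bmatrix}$$

through each of its two Schur complements. This shows that $J+\gamma^2ee^*\ge0$ if and only if $1+\gamma^2e^*J^{-1}e\le0$. As $1=\|G^\#(\lambda)\eta\|^2$, the last inequality is $\eta^*\Psi(\lambda)\eta\le0$. When $c$ varies, $\eta$ takes every direction. □

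## 7. The standard eigenvalue problem

For $p(z)=A-zI$, the completions of Section 5 are general pencils. One may ask how much is gained by knowing that the leading coefficient is $-I$ on the whole space. For the count, the gain is at most a factor $1+\mathcal O(\gamma^2)$ in $\gamma$. Here $A$ stands for the scaled matrix $(A-\tau I)/\rho$, so $\gamma$ is measured relative to the radius.

**Theorem 7.1.** *Let $p(z)=A-zI$, $n\ge3k$, and $0<\gamma<\min(\operatorname{sep}(F),\sqrt2)$. For every positive*

$$\beta<\gamma\sqrt{1-\gamma^2/4}$$

*there is a matrix $\tilde A$ with $\tilde AU=AU$ and $\operatorname{sep}(\tilde A-zI)>\beta$ that has at most $\nu(\gamma)$ eigenvalues in $\mathbb D$.*

*Proof.* We have $P=G_1^*G_1-I>-I$, and we regard $P$ as an operator on $\mathcal U$. By (4.1),

$$\|Au-y\|^2+y^*Py\ge u^*(P+\gamma^2I)u,\qquad u,y\in\mathcal U.$$

Put $\varphi(t)=t/(1+t)$. Minimizing over $y$ gives, with respect to $\mathcal U\oplus\mathcal U^\perp$,

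$$(Au)^*(\varphi(P)\oplus I)Au\ge u^*(P+\gamma^2I)u. \tag{7.1}$$

Let $\delta=\gamma^2(1-\gamma^2/4)$, so that $\sqrt{1-\delta}=1-\gamma^2/2$. We first remove the eigenvalues of $P$ in $(-\delta,0)$. Take an orthonormal eigenbasis of $P$. For each eigenvector $u_i$ with eigenvalue $\pi_i\in(-\delta,0)$, choose a unit vector $u_i'$ orthogonal to $\mathcal U+A\mathcal U$ and to the other $u_j'$. This is possible since $n\ge3k$. Put

$$w_i=\sqrt{c_i}\,u_i+\sqrt{1-c_i}\,u_i',\qquad c_i=\varphi(\pi_i)/\varphi(-\delta)\in(0,1).$$

Let $\hat P$ equal $-\delta w_iw_i^*$ on each $\operatorname{span}\{u_i,u_i'\}$, and let it agree with $P$ on the remaining eigenvectors. The compression of $\varphi(\hat P)$ to $\mathcal U$ is then $\varphi(P)$. The compression of $\hat P$ is diagonal in the eigenbasis, and

$$u_i^*\hat Pu_i-\pi_i=2-\delta-(1+\pi_i)-\frac{1-\delta}{1+\pi_i}\le2-\delta-2\sqrt{1-\delta}=\gamma^2-\delta.$$

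Therefore (7.1) implies $(Au)^*(\varphi(\hat P)\oplus I)Au\ge u^*(\hat P+\delta I)u$ on $\mathcal U$.

Define $\tilde P=(\hat P+\kappa I)\oplus\kappa^{-1}I$ on $\mathbb C^n$. For small $\kappa>0$, at most $\nu(\gamma)$ eigenvalues of $\tilde P$ lie in $(-1,-\beta^2)$, and all others are positive. The form

$$y^*\varphi(\tilde P)y-x^*(\tilde P+\beta^2I)x$$

on $\mathbb C^{2n}$ is then nondegenerate and has exactly $n$ positive eigenvalues. Since $\beta^2<\delta$, for small $\kappa$ it is positive definite on $\{(u,Au):u\in\mathcal U\}$.

Extend this space by $n-k$ vectors $(x_i,y_i)$ to an $n$-dimensional space on which the form is positive definite. After a small perturbation of the $x_i$, they span $\mathbb C^n$ together with $\mathcal U$. The extended space is then the graph of a matrix $\tilde A$ with $\tilde AU=AU$. For all $x\ne0$ and all $y$,

$$\|\tilde Ax-y\|^2+y^*\tilde Py\ \ge\ (\tilde Ax)^*\varphi(\tilde P)\tilde Ax\ >\ x^*\tilde Px+\beta^2\|x\|^2 .$$

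The choice $y=zx$ with $z\in\mathbb T$ gives $\operatorname{sep}(\tilde A-zI)>\beta$. The choice $y=\tilde Ax$ gives $x^*\tilde Px<(\tilde Ax)^*\tilde P\tilde Ax$. By iteration, $\tilde P$ is negative definite on the space of all $x$ with $\tilde A^tx\to0$. This space therefore has dimension at most $\nu(\gamma)$. □

## 8. Examples

**Example 8.1.** Let $p(z)=A-zI$, and let $\mathcal U$ be spanned by a unit vector $u$ with $u^*Au=0$ and $\|Au\|=r>0$. With $g=\sqrt{1+r^2-\gamma^2}$ we find $G(z)=gz$ and $P=r^2-\gamma^2$. Thus $s_1=r$ and $s_2=\sqrt{1+r^2}$. For $\gamma$ between these values, $\Omega$ is the disc

$$|\lambda|\le\frac r\gamma\sqrt{1+r^2-\gamma^2}.$$

For fixed $\gamma<1$, its radius is of first order in the residual. For $\gamma=1$ and $r<1$, the radius is $r^2$, as in the Kato–Temple bound, although no symmetry was assumed.

The case $r=1$ shows that some loss in Theorem 7.1 is unavoidable. Here $s_2=\sqrt2$, but every compatible matrix has $\operatorname{sep}(\tilde A-zI)\le1$. This is clear if $\tilde A$ has an eigenvalue in $\overline{\mathbb D}$, and otherwise it follows from $s_1=1$. So the bound on $\beta$ is sharp as $\gamma\to\sqrt2$.

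**Example 8.2.** Let

$$p(z)=\begin{bmatrix}(2z-1)^2&16z-12\\z^2&4z+1\end{bmatrix},\qquad U=e_1 .$$

Since $\det p=1$, there are no finite eigenvalues. Yet every nonzero test vector $v$ produces a Ritz value with $|\theta|\le1/2$. Indeed, $v^*F(z)=a(2z-1)^2+bz^2$. If $a=0$, this vanishes at $0$. Otherwise it vanishes at $1/(2-w)$, where $w^2=-b/a$ and $\operatorname{Re}w\le0$. Hence no Petrov–Galerkin condition $p(\theta)u\perp v$ gives the correct count. The extraction of Section 4 correctly returns no eigenvalue for any $\gamma<\operatorname{sep}(p)$.

The same data show that the count can detect more than individual residuals do. As $|2z-1|+2|z|\ge1$, we have $\|F(z)\|\ge1/9$ for every $z$. On the other hand, $f_t=(t-5/2)2^{-t}$ satisfies $(2S-I)^2f=0$ and $\|S^2f\|^2/\|f\|^2=17/2960$. Thus $s_1<0.076$. Every compatible polynomial with $\operatorname{sep}(\tilde p)>0.076$ therefore has an eigenvalue in $\mathbb D$, although the $0.076$-pseudospectrum of $F$ is empty.

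## 9. Conclusions

Under a resolvent bound on a circle, and for $n$ large enough compared with $k$, $l$, and $m$, Lehmann's question has an exact answer for general matrix polynomials. The optimal count is given by the inertia of a matrix of order $kl$ that comes from a harmonic problem with a mirrored target. One residual inequality describes, up to limits, all possible eigenvalues and eigenvectors in the disc.

The associated extraction recovers exact eigenpairs and has a residual bound. When $s_m<s_{m+1}$, its worst-case error is within a factor two of the best possible for the given data.

The count and the inclusion region require $\gamma$ to be known from another source. Our extremal polynomials have large coefficients outside the search space, so upper bounds for the $\|A_j\|$, or structure such as hyperbolicity, may permit stronger conclusions. We have not studied rounding errors or the performance of the extraction within a Jacobi–Davidson iteration.
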